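# Exact Flat Fitting With Outliers: An Algorithm and a Matching Reduction From Satisfiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points in $\mathbb{R}^d$ and an integer $m\le n$, the flat fitting problem asks for a $k$-flat that minimizes the $m$-th smallest distance to the points. For all constants $1\le k<d$, we solve it exactly and deterministically in $\tilde O(n^{k+1}m^{(k+1)(d-k-1)})$ time. For $k<d-1$, the previous bound was $O(n^{(k+1)(d-k)+2})$. We also prove a matching conditional lower bound for $m=\lfloor n^\alpha/2\rfloor$ and every fixed rational $\alpha\in(0,1]$: any polynomial improvement would give an exponential speedup for the satisfiability of polynomial-size CNF formulas of unbounded width. Under the same assumption and for the same $m$, approximation within any polynomial factor requires $n^{k+1-o(1)}/m$ time whenever this bound is superlinear. This matches the known approximation algorithm for slabs.

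## 1 Introduction

A robust way to fit a shape to data is to require only $m$ of the $n$ data points to lie close to it. Let $P$ be a multiset of $n$ points in $\mathbb{R}^d$. The *cost* of a $k$-flat is the $m$-th smallest Euclidean distance from a point of $P$ to the flat, and *flat fitting* is the problem of minimizing this cost. For $k=1$ it asks for the thinnest cylinder containing $m$ points, and for $k=d-1$ it asks for the narrowest such slab.

Da Fonseca [15] gave a $(1+\varepsilon)$-approximation with running time $O(n^{k+2}/(m\varepsilon^{D}))$, where
$$D=(k+1)(d-k)$$
is the dimension of the space of $k$-flats. Thus the exponent of $n$ does not depend on $d$. For the exact problem he records the trivial bound $O(n^{D+2})$. We show that $d$ can be removed from the exponent of $n$ in the exact problem too, and we determine, conditionally, what must be paid in the exponent of $m$.

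**Our results.** Throughout, $1\le k<d$ are constants and $\tilde O$ hides powers of $\log n$. We solve flat fitting exactly in
$$\tilde O\big(n^{k+1}m^{(k+1)(d-k-1)}\big)$$
time (Theorem 2.6). The algorithm is deterministic, runs on the real RAM, and needs no general position assumption. For example, it finds the thinnest cylinder containing $m$ points in $\tilde O(n^2m^2)$ time in $\mathbb{R}^3$, and in $\tilde O(n^2m^{2d-4})$ time in $\mathbb{R}^d$.

Our lower bounds assume the *CNF hypothesis*: there is no $\gamma>0$ such that, for every polynomial bound on the number of clauses, satisfiability of CNF formulas with $N$ variables can be decided in $O(2^{(1-\gamma)N})$ time. Clauses may have any width. Let $m=\lfloor n^\alpha/2\rfloor$ for a fixed rational $\alpha\in(0,1]$. Under the hypothesis, none of the following running times can be beaten by a polynomial factor (Theorem 3.5).

| Task | Time |
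|---|---|
| Exact solution | $n^{k+1}m^{(k+1)(d-k-1)}$ |
| Factor $1+\varepsilon$, where $\varepsilon=n^{-2\beta}$ for a rational $\beta\in(0,\alpha]$ | $n^{k+1}/(m\,\varepsilon^{(D-k)/2})$ |
| Any polynomial factor, if $(k,\alpha)\ne(1,1)$ | $n^{k+1}/m$ |

The first row matches our algorithm for every $k$ and $d$. In particular, when half of the points are outliers, the exponent of the exact problem is $D$. The second row shows that the exponent of $1/\varepsilon$ in the bound of [15] cannot be lowered below $(D-k-1)/2$. The third row is attained for slabs in [13]. For every $k$, a sampled version of the first step of our algorithm attains it with a constant approximation factor.

**Related work.** Good exact algorithms were known at the two extremes. For balls ($k=0$) the time is $\tilde O(nm^{d-1})$ [9, 12], and $O(nm)$ expected in the plane [17]. For slabs it is $O(n^d)$ expected [6, 13]. Our formula specializes to both bounds. The algorithms for balls split the input into local groups of $O(m)$ points, and Lemma 2.4 replaces this locality for unbounded shapes. For $0<k<d-1$ and general $m$, we know of no earlier improvement on the trivial bound.

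Erickson, Har-Peled, and Mount [13] approximate the narrowest slab in $\tilde O(n^d/m)$ time for fixed $\varepsilon$. Assuming a conjecture on affine degeneracy, they prove an $\Omega(n^d)$ bound for the exact problem and an $\Omega((n-m)^{d-1}+(n/m)^d)$ bound for approximation. The latter becomes $\Omega((n-m)^k+(n/m)^{k+1})$ for $k$-flats [15]. This leaves a polynomial gap: for planar strips with $m\approx\sqrt n$, the bounds are $n$ and $n^{3/2}$. Under the CNF hypothesis, the upper one is correct. In contrast, $m$ exactly collinear points among $n$ distinct planar points can be found in $\tilde O(n^2/m^2+n)$ time (see [10]).

The choice of hypothesis needs some care. The 3SUM hypothesis behind [16] has been refuted [2], and alternatives for geometric problems are studied in [10, 14]. Refutations of the Exponential Time Hypothesis have also been claimed (see the discussion in [3]), and these would dispose of the bounded-width Strong Exponential Time Hypothesis [18]. We therefore reduce from formulas of unbounded width, for which we know of no exponential speedup. The reduction itself is unconditional.

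Section 2 gives the algorithm, Section 3 gives the reduction, and Section 4 lists what remains open.

## 2 Exact Algorithm

The algorithm has three steps.

1. Estimate the optimal cost within a constant factor.
2. List the sets of at most $D$ points that can lie together near a flat at that scale.
3. Search only the part of the arrangement in the space of flats that these sets define.

Let $\rho^*$ be the optimal cost. We assume $m\ge k+2$, since otherwise the problem is trivial. A *tuple* is a sequence $\sigma=(p_0,\dots,p_k)$ of different elements of the multiset $P$, and $\operatorname{aff}\sigma$ is its affine hull. The first lemma is the standard maximum-volume argument. It plays the role of Lemmas 2.1 and 2.2 of [15].

**Lemma 2.1.** *Let $Q\subseteq P$ have at least $k+1$ elements, all within distance $\rho$ of a $k$-flat. Every $p_0\in Q$ begins a tuple $\sigma$ in $Q$ such that all of $Q$ is within distance $2(k+1)\rho$ of $\operatorname{aff}\sigma$.*

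*Proof.* Write $q'$ for the projection of $q$ onto the flat. Among the vectors $q'-p_0'$, choose a basis $p_1'-p_0',\dots,p_j'-p_0'$ of their span whose parallelepiped has maximum volume. Here $j\le k$. By Cramer's rule, each $q\in Q$ satisfies $q'-p_0'=\sum_i a_i(p_i'-p_0')$ with $|a_i|\le1$. Hence $\|q-p_0-\sum_i a_i(p_i-p_0)\|\le 2(k+1)\rho$. Complete the tuple arbitrarily. □

**Lemma 2.2.** *If $\rho^*>0$ and $a$ is a constant, then $O(m)$ points lie within distance $a\rho^*$ of any flat of dimension at most $k$.*

*Proof.* Extend the flat to a $k$-flat. The cross-section of its neighborhood is a ball of radius $a\rho^*$, which is covered by $O(1)$ balls of radius $\rho^*/2$. Each of these is the cross-section of the neighborhood of a parallel $k$-flat, and that neighborhood contains fewer than $m$ points. □

**Estimating the optimum.** We fix all but the last point of a tuple and treat the last one by orthogonal range searching, much as Cardinal and Ooms do for sparse regression [7].

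For a tuple $\sigma$, let $v_q\in\mathbb{R}^d$ be the component of $q-p_0$ orthogonal to $p_1-p_0,\dots,p_{k-1}-p_0$. Let $i$ index a coordinate of $v_{p_k}$ of largest absolute value, and put $w=v_{p_k}/(v_{p_k})_i$. If $v_{p_k}=0$, put $w=0$. Define
$$d_\sigma(q)=\|v_q-(v_q)_i\,w\|_\infty .$$
Then
$$\operatorname{dist}(q,\operatorname{aff}\sigma)/d\;\le\; d_\sigma(q)\;\le\;2\operatorname{dist}(q,\operatorname{aff}\sigma).\tag{1}$$
Indeed, the distance in question is the distance from $v_q$ to the span of $w$, which gives the first inequality. The second is clear if $w=0$. Otherwise, write $v_q=tw+z$ with $z\perp w$. Then $v_q-(v_q)_iw=z-z_iw$, and $\|w\|_\infty=1$.

**Lemma 2.3.** *In $\tilde O(n^{k+1})$ time we can compute a number $\delta$ with $\rho^*\le\delta\le4d(k+1)\rho^*$, and a flat of cost at most $\delta$. For any threshold $a$, we can compute the lists $\{q:d_\sigma(q)\le a\}$ for all tuples $\sigma$ in $\tilde O(n^{k+1})$ time plus their total length.*

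*Proof.* Fix $p_0,\dots,p_{k-1}$ and the index $i$. There are $O(n^k)$ choices, and each leaves at most $n$ vectors $w$. For a given $q$, the condition $d_\sigma(q)\le a$ says that $w$ lies in an axis-parallel box, possibly empty or unbounded. A multilevel segment tree [5] counts the boxes containing each $w$ in $\tilde O(n)$ total time. It reports them in additional time proportional to their number. This proves the second claim.

Next we find the least $a$ for which some count reaches $m$. It is one of the numbers $|(v_q)_j-(v_q)_iw_j|$. After the vectors $w$ are sorted by coordinate $j$, these numbers form two monotone sequences for each pair $(q,j)$. So we are searching $O(n)$ implicit sorted sequences. In each round, we test the median of the middle elements of the surviving parts, weighted by their lengths. This discards at least a quarter of the surviving numbers, so $O(\log n)$ rounds suffice.

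Let $a^*$ be the least threshold over all choices, and put $\delta=d\,a^*$. By (1), a $k$-flat through the corresponding tuple has cost at most $\delta$. Lemma 2.1, applied to the optimal inliers, and (1) give $a^*\le4(k+1)\rho^*$. □

Lemma 2.1 allows $p_0$ to be any inlier. If we try only $\lceil n/m\rceil$ random choices of $p_0$, as in [15, 17], we get a constant-factor approximation with constant probability in $\tilde O(n^{k+1}/m)$ time. The exact algorithm uses all choices. If $\delta=0$ it stops, so assume $\rho^*>0$ from now on.

**Thin sets.** A subset of $P$ is *thin* if it lies within distance $2\delta$ of some $k$-flat.

**Lemma 2.4.** *In $\tilde O(n^{k+1}m^{D-k-1})$ time we can list a family $\mathcal T$ of $O(n^{k+1}m^{D-k-1})$ sets, each of size at most $D$, that includes every thin set of size at most $D$.*

*Proof.* Include all sets of size at most $k+1$. If $D=k+1$, we are done. Otherwise, compute the lists $L_\sigma=\{q:d_\sigma(q)\le8(k+1)\delta\}$. By (1) and Lemma 2.2, each has length $O(m)$. Include every set formed by a tuple $\sigma$ and at most $D-k-1$ elements of $L_\sigma$. By Lemma 2.1 and (1), a thin set of size at least $k+1$ is contained in $L_\sigma$ for one of its own tuples $\sigma$. □

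**Decision problem.** Represent a $k$-flat as $\{x:\Pi x=v\}$, where $\Pi$ is an orthogonal projection of rank $d-k$ and $\Pi v=v$. The pairs $(\Pi,v)$ form a connected, noncompact real algebraic manifold $G$ of dimension $D$. The squared distance to $q$ is the polynomial $f_q=\|\Pi q-v\|^2$, whose sublevel sets in $G$ are compact.

We use two standard facts [4].

- For a semialgebraic map $G\to\mathbb{R}^j$, every fiber has dimension at most $D-j$, except over the zero set of some nonzero polynomial. Negative dimension means that the fiber is empty.
- For constantly many polynomials of constant degree in constantly many variables, cylindrical algebraic decomposition and quantifier elimination take $O(1)$ arithmetic operations and sign tests on the coefficients.

**Lemma 2.5.** *Given $\mathcal T$ and $0<t\le\delta^2$, we can decide whether $(\rho^*)^2\le t$ in $\tilde O(n^{k+1}m^{D-k-1})$ time.*

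*Proof.* We remove degeneracies by symbolic perturbation [11]. Number the points, and give $q$ the threshold $t+\zeta_q$, where $1\gg\zeta_1\gg\dots\gg\zeta_n>0$. For fixed $P$ and $t$, only finitely many nonzero polynomials in $\zeta$ are relevant below. We may therefore regard the $\zeta_q$ as real numbers for which each such polynomial has the sign of its dominant term. The algorithm evaluates signs by this rule.

Let $K_q=\{f_q\le t+\zeta_q\}\subseteq G$. The *depth* of a flat is the number of sets $K_q$ containing it. For small $\zeta$, we have $(\rho^*)^2\le t$ if and only if some flat has depth at least $m$. For $J\subseteq P$, let
$$Z_J=\{X\in G: f_q(X)=t+\zeta_q\text{ for all }q\in J\}.$$
By the first fact, $\dim Z_J\le D-|J|$.

Suppose that $m$ of the sets $K_q$ have a nonempty intersection $Y$. Choose a point of $Y$ at which as many of these $m$ inequalities as possible are tight, and let $J$ index the tight ones. The other inequalities are strict throughout $Y\cap Z_J$. So $Y\cap Z_J$ is both open and closed in $Z_J$, and $Y$ contains a connected component of $Z_J$. We have $|J|\le D$ because $Z_J\neq\emptyset$. We have $J\ne\emptyset$ because $Y$ is compact, while $G$ is connected and noncompact.

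It therefore suffices to examine one point of each component of $Z_J$ for $1\le|J|\le D-2$, and all of $Z_J$ for $|J|=D-1$. The case $|J|=D$ is covered by deleting an element of $J$.

If $K_q$ meets $Z_J$, then $J\cup\{q\}$ is thin. Hence depths on $Z_J$ can be computed from the list
$$N(J)=\{q:J\cup\{q\}\in\mathcal T\},$$
and sets $J$ with an empty list can be ignored. The lists have total length $O(|\mathcal T|)$ and are built by sorting.

For each remaining $J$, compute a cylindrical decomposition of $Z_J$ into $O(1)$ connected cells. Evaluate the depth at one point of each cell, in $O(|N(J)|)$ time. If $|J|=D-1$, each cell is a point or an arc, and each arc is mapped homeomorphically to an interval by some coordinate. Each $K_q$ meets the arc in $O(1)$ intervals. Sorting their endpoints and scanning them gives the maximum depth on the arc in $\tilde O(|N(J)|)$ time. □

**Optimization.** We apply Megiddo's parametric search [19]. If we sort with sorting networks, the sign tests of Lemma 2.5 fall into $O(\log^2 n)$ rounds of independent tests. The final scans need no further tests on $t$. Each test concerns a polynomial of constant degree in $t$ and $O(1)$ of the $\zeta_q$. Its outcome changes only at roots of its coefficients, viewed as polynomials in $t$. These $O(1)$ roots are algebraic numbers defined by $O(1)$ input points, so we can compute with them in constant time.

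Maintain an interval $(t_0,t_1]$ containing $(\rho^*)^2$, starting with $(0,\delta^2]$. In each round, use Lemma 2.5 to binary search among the roots of that round. Afterwards, all tests of the round are constant on $(t_0,t_1)$. At the end, the answer of the decision procedure is constant on $(t_0,t_1)$. It is negative just above $t_0$, so $(\rho^*)^2=t_1$.

A last run at $t_1$ yields a flat of depth at least $m$. It is a bounded semialgebraic function, of constant complexity, of $O(1)$ of the $\zeta_q$. Let these tend to zero one at a time, smallest first. The limit is an optimal flat, and quantifier elimination computes it. Since $D-k-1=(k+1)(d-k-1)$, we obtain the following.

**Theorem 2.6.** *For constants $1\le k<d$, an optimal $k$-flat for $m$ out of $n$ points in $\mathbb{R}^d$ can be computed deterministically on the real RAM in time*
$$\tilde O\big(n^{k+1}m^{(k+1)(d-k-1)}\big).$$
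*The flat and its cost are returned as real algebraic numbers over the input.*

For integer inputs with $O(\log n)$ bits, all intermediate numbers have descriptions of $O(\log n)$ bits. The bound then also holds on the word RAM, which is the model of the next section.

## 3 Lower Bounds

The reduction has three steps.

1. Rewrite a formula as a sum of functions that each depend on few variables.
2. Store an assignment in the heights of an almost horizontal flat, so that each function can be read at a single location.
3. Place points that perform these readings and exclude all other flats.

Fix rationals $0\le\beta\le\alpha\le1$ with $\alpha>0$. Put $c=d-k$ and
$$E=(1-\alpha)+k(1-\beta)+D\beta=k+1-\alpha+(D-k)\beta.$$
Let $\varphi$ be a CNF formula with $N$ variables and at most $2^{N^{1/5}}$ clauses, where $N$ is large. We build an instance with $n^E=2^{N+o(N)}$. Choose an integer $b=\Theta(\sqrt N)$ such that $\alpha b$ and $\beta b$ are integers. Adding dummy variables if necessary, split the variables into $B=Eb$ *blocks* of size $s=\lceil N/B\rceil$.

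**Local functions.** We use the Chebyshev approximation of OR [20], a familiar tool in fine-grained complexity [1, 8].

**Lemma 3.1.** *In $2^{o(N)}$ time we can compute positive integers $q=o(B)$ and $W,\theta=2^{o(N)}$, and a table for a function $g_S$ for every set $S$ of at most $q$ blocks, with the following properties. The function $g_S$ depends only on the blocks in $S$ and takes values in $\{0,\dots,W\}$. An assignment satisfies $\varphi$ if and only if $\sum_S g_S\ge\theta$.*

*Proof.* Let $L\geq 1$ be the number of clauses. Put $q_0=\lceil\sqrt B\rceil$, $q_1=2\lceil\log_2(L+1)\rceil$, and $q=q_0q_1=O(N^{9/20})$. With $T_{q_0}$ the Chebyshev polynomial, define
$$R(j)=\Big((B-1)^{q_0}\,T_{q_0}\big(\tfrac{B-j}{B-1}\big)\Big)^{q_1}.$$
This is a nonnegative polynomial of degree $q$ with integer coefficients. We have $|T_{q_0}|\le1$ on $[0,1]$, and $1+q_0^2(x-1)\le T_{q_0}(x)\le(2x)^{q_0}$ for $x\ge1$. Hence $R(j)<R(0)/L$ for $1\le j\le B$, and $R(0)\le(2B)^q$.

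For a clause, let $z_i\in\{0,1\}$ indicate whether block $i$ satisfies it. Let $\Phi$ be the sum of $R(z_1+\dots+z_B)$ over all clauses. The assignment satisfies $\varphi$ exactly when $\Phi<R(0)$. Newton's formula gives
$$R(z_1+\dots+z_B)=\sum_{|S|\le q}r_{|S|}\prod_{i\in S}z_i,$$
where $r_j$ is the $j$-th forward difference of $R$ at $0$. Thus $|r_j|\le2^qR(0)$.

Summing over clauses, we get $\Phi=\sum_S\Phi_S$, where $\Phi_S$ depends only on the blocks in $S$ and $|\Phi_S|\le W/2$ for $W=2^{q+1}LR(0)$. Take $g_S=W/2-\Phi_S$ and $\theta=1-R(0)+\sum_S W/2$. There are at most $2^B$ tables, each with at most $2^{qs}=2^{o(N)}$ entries. □

**Probes.** Williams [21] and Chen [8] use Chinese remaindering to move satisfiability into low dimension. We need a version in which the linear forms are those that a point can measure on a flat.

The unknowns are an integer vector $u=(u_0,\dots,u_k)$ and an integer $c\times(k+1)$ matrix $v$, with columns $v_0,\dots,v_k$. Give $(1-\alpha)b$ blocks to $u_0$, give $(1-\beta)b$ blocks to each other $u_l$, and give $\beta b$ blocks to each of the $D$ entries of $v$. This distributes all $B$ blocks.

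Assign to each block its own prime between $2^s$ and $2^{s+1}$. For large $N$ there are enough primes. The value of a block is the residue of its owner modulo its prime, further reduced modulo $2^s$. Thus *every* integer pair $(u,v)$ encodes an assignment. Put $\nu=2^{(s+1)b}=2^{N/E+o(N)}$. By the Chinese remainder theorem, every assignment has an encoding with nonnegative entries and
$$u_0<\nu^{1-\alpha},\qquad u_1,\dots,u_k<\nu^{1-\beta},\qquad v_{il}<\nu^\beta.\tag{2}$$

A *probe* is a pair $C=(\lambda,w)$ of nonnegative integer vectors $\lambda=(\lambda_0,\dots,\lambda_k)$ and $w\in\mathbb{Z}^c$, such that $w\ne0$ and $\lambda'=(\lambda_1,\dots,\lambda_k)\ne0$. Its *reading* is the pair of integers $(\lambda\cdot u,\;w^{\mathsf T}v\lambda)$. We write $|\lambda|$ and $|w|$ for sums of entries.

**Lemma 3.2.** *For each set $S$ of at most $q$ blocks there is a probe, with entries at most $2^{o(N)}$, whose reading determines the values of the blocks in $S$. They can be decoded in time polynomial in $N$.*

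*Proof.* Consider only the primes of blocks in $S$. Their product is at most $2^{(s+1)q}=2^{o(N)}$. Let $\lambda_l$ be the product of those not owned by $u_l$ or by an entry in column $l$ of $v$. Let $w_i$ be the product of those not owned by an entry in row $i$ of $v$.

Modulo a prime owned by $u_l$, we have $\lambda\cdot u\equiv\lambda_lu_l$. Modulo a prime owned by $v_{il}$, we have $w^{\mathsf T}v\lambda\equiv w_i\lambda_lv_{il}$. In both cases the coefficient is invertible. □

For each $S$ we use this *formula probe*. Its weight $\omega_C(h,j)$ is the value of $g_S$ on the blocks decoded from $(h,j)$. Put $\Omega=1+\sum_SW$.

We also use $D$ *axis probes*, all with constant weight $\Omega$. In an axis probe, $w$ is a standard basis vector and $\lambda$ is one of $a_1,\dots,a_k,\,a_0+a_1$, where $a_0,\dots,a_k$ is the standard basis of $\mathbb{Z}^{k+1}$. They will force the flat to encode integers.

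Let $M$ be the number of probes. Choose an integer $\Gamma=2^{o(N)}$ that is at least $40d$, $M$, $\Omega$, $\theta$, and $|\lambda||w|$ for every probe. Under (2), every reading $(h,j)$ has $0\le h<\Gamma\nu^{1-\beta}$ and $0\le j<\Gamma\nu^\beta$. Set
$$n=\nu\Gamma^a,\qquad m=\lfloor n^\alpha/2\rfloor,$$
where $a$ is a large integer constant fixed below. Then $n=\nu^{1+o(1)}$.

**Sites.** The points are placed in clusters around at most $n$ *sites*. Each site has an integer *level* and belongs to one family.

- The *base family* has $k+1$ *anchor* sites on each level $0,\dots,\nu^{1-\alpha}-1$. It also has *filler* sites, one on each of the next few levels, which bring the number of points up to $n$.
- Each probe has its own family, with one site on each level $0\le h<\Gamma\nu^{1-\beta}$.

The anchors are responsible for the factor $n/m$. The reduction in [13] pins the flat with a single heavy point. One cannot simply offer $n/m$ heavy points to choose from, because a flat can pass through any $k+1$ of them. Here the $k+1$ anchors of a level form a horizontal plate. A flat that takes anchors from different plates is steep and misses all the probes. But a plate is so small, compared with its distance to the probes, that it does not restrict the slopes we need.

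Write points as $(x,y)\in\mathbb{R}^k\times\mathbb{R}^c$, and let $e$ be the first basis vector of $\mathbb{R}^c$. Let $\Lambda$ be a large integer. Put $x_0=0$, and let $x_1,\dots,x_k$ be $\Lambda^3$ times the basis vectors of $\mathbb{R}^k$. For a probe $C$, put $x_C=\sum_l\lambda_lx_l/|\lambda|$. Each site $z$ receives an offset $\xi_z\in\mathbb{Z}^k$. If its level is $h$, its position is
$$(x_z,y_z)=\begin{cases}(\Lambda\xi_z,\ \Lambda he)&\text{in the base family},\\[2pt] (x_C+\Lambda\xi_z,\ \Lambda he/|\lambda|)&\text{in the family of }C.\end{cases}$$
Given a number $K$, a flat is *near* a site if their distance is at most $K$.

**Lemma 3.3.** *Let $1\le K,\,1/\kappa\le n^{O(1)}$. In $\tilde O(n)$ time we can choose $\Lambda$ and the offsets, all of magnitude $n^{O(1)}$, so that the following hold.*

*(a) Every $k$-flat $F$ is near at most $k+1$ sites of each family.*

*(b) Suppose $F$ is near $k+1$ base sites and some probe site. Then $F$ is the graph of an affine map $f$ whose linear part $A$ has $\|A\|\le\kappa$, and $F$ is near at most one site of each probe.*

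*(c) Suppose also that $F$ is near a site of every axis probe. Then $\|A\Lambda\xi_z\|\le\kappa$ for all sites $z$. Moreover, there is $u\in\mathbb{Z}^{k+1}$ such that every near site of a probe $(\lambda,w)$ has level $\lambda\cdot u$.*

*(d) The bound $\|A\Lambda\xi_z\|\le\kappa$ also holds for every affine map with $\|f(x_l)\|\le2n\Lambda$ for $l=0,\dots,k$.*

*Proof.* Let $\bar z=(\xi_z,\text{level of }z)\in\mathbb{Z}^{k+1}$. We choose the offsets so that:

1. Any $k+2$ sites of one family have affinely independent vectors $\bar z$.
2. Any $k+1$ base sites have affinely independent offsets.
3. If base sites $z_0,\dots,z_k$ are not all on one level, then for every probe the vectors $\bar z_1-\bar z_0,\dots,\bar z_k-\bar z_0,(\lambda',0)$ are linearly independent.

Each requirement says that a determinant does not vanish. This determinant is a polynomial of degree at most $k$ in the offsets of at most $k+2$ sites. It is a nonzero polynomial. This is clear for the second requirement. For the other two, there are two sites on different levels, and we give both offset $0$. We let the remaining offsets form a basis of $\mathbb{R}^k$ in the first case, and complete $\lambda'$ to a basis in the third.

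Number the sites $z=1,2,\dots$ and put $(\xi_z)_l=\sum_{i=0}^{k+1}\gamma_{li}z^i$. By interpolation, any offsets for $k+2$ sites arise from some real $\gamma$. So each determinant is a nonzero polynomial in the $O(1)$ variables $\gamma_{li}$, with integer coefficients of magnitude $n^{O(1)}$. Substitute $Y,Y^{k+1},Y^{(k+1)^2},\dots$ for these variables. Different monomials become different powers of $Y$. By Cauchy's root bound, a single integer $Y=n^{O(1)}$ makes all the determinants nonzero.

Below, $O^*$ hides factors polynomial in $n$ that do not depend on $\Lambda$. We take $\Lambda$ to be a sufficiently large power of $n$. The nonsingular integer matrices above have inverses of norm $O^*(1)$. Project onto the coordinates $(x,y_1)$. The image of $F$ lies in a hyperplane of $\mathbb{R}^{k+1}$ with a unit normal $\psi=(\psi_x,\psi_y)$.

(a) Suppose $F$ is near $k+2$ sites of one family. Taking differences and using requirement 1 gives $\|(\psi_x,\psi_y/|\lambda|)\|=O^*(1/\Lambda)$, where $|\lambda|$ is read as $1$ for the base family. This contradicts $\|\psi\|=1$.

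(b) The near base sites give $|\psi\cdot(\bar z_i-\bar z_0)|\le2K/\Lambda$. Comparing the near probe site with $z_0$ gives $|\psi\cdot(\lambda',0)|=O^*(\Lambda^{-2})$. If the base sites were not all on one level, requirement 3 would give $\|\psi\|=O^*(1/\Lambda)$. So they are on one level.

Take a point of $F$ within distance $K$ of each of them. The $y$-parts of these points differ by at most $2K$. By requirement 2, the matrix of differences of their $x$-parts has an inverse of norm $O^*(1/\Lambda)$. Hence $F$ is a graph with $\|A\|=O^*(1/\Lambda)\le\kappa$.

The vertical distance $\|f(x)-y\|$ from a point $(x,y)$ to $F$ is at most $1+\kappa$ times its Euclidean distance. In particular, it is at most $2K$ for a near site. Over the sites of one probe, $f$ varies by $O^*(1)$, while their $y$-parts are at least $\Lambda/\Gamma$ apart. So at most one of them is near.

(c) Compare a near site of an axis probe having $\lambda=a_l$ with a near base site. This gives $\|Ax_l\|=O^*(\Lambda)$. Thus $\|A\|=O^*(\Lambda^{-2})$, and $\|A\Lambda\xi_z\|=O^*(1/\Lambda)\le\kappa$. The same calculation proves (d).

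Let $V$ be the matrix with columns $f(x_0),\dots,f(x_k)$, so that $V\lambda=|\lambda|f(x_C)$. A near probe site of level $h$ satisfies
$$\|V\lambda-\Lambda he\|\le3K\Gamma.$$
Apply this to one axis probe for each of $\lambda=a_1,\dots,a_k,a_0+a_1$. We get an integer vector $u$ such that every column of $V-\Lambda eu^{\mathsf T}$ has norm at most $6K\Gamma$. For any near probe site, it follows that $\Lambda|h-\lambda\cdot u|\le9K\Gamma^2<\Lambda$. Hence $h=\lambda\cdot u$. □

**Clusters.** Put
$$Z=\Omega\Gamma\nu^\beta,\qquad \mu=\frac1{40\Gamma^3\nu^\beta},\qquad \tau=\frac{\mu}{\Gamma\nu^\beta}=40\Gamma^2\mu^2,\qquad\kappa=\frac{\mu^2}2 .$$
For a probe $C=(\lambda,w)$, let $\hat w=w/\|w\|$ and $\tau_C=\tau/(|\lambda|\,\|w\|)$. Consider its site $z$ on level $h$.

- If $\beta=0$, the cluster of $z$ consists of $Z+\omega_C(h,0)$ copies of the site.
- If $\beta>0$, then for each $0\le j<\Gamma\nu^\beta$ the cluster has $\omega_C(h,j)$ copies of *pair $j$*, which consists of the two points
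$$\big(x_z,\ y_z+(j\tau_C\pm1)\hat w\big).$$
It also has $Z-\sum_j\omega_C(h,j)$ copies of the site.

A neighborhood of radius about $1$ contains both points of a pair only when it is centered between them. Opposite points are used in a similar way for slabs in [13].

Define integers $H$ and $0\le r\le k$ by
$$m=(k+1)H+r+MZ+D\Omega+\theta.\tag{3}$$
Put $H$ points on each anchor site. Add $r$ points to every site of one fixed probe. Each probe cluster now has at most $2Z+k$ points. Since $Z\le\Gamma^2\nu^\beta$, $\beta\le\alpha$, and $\alpha>0$, we can fix the constant $a$ so that
$$H>(k+1)\big(1+M(2Z+k)\big),\qquad M\Gamma\nu^{1-\beta}(2Z+k)\le n/2,\tag{4}$$
and so that $n^{-\beta}\le\mu$ if $\beta>0$. The anchors hold at most $\nu^{1-\alpha}m\le n/2$ points, and by (4) the probes hold at most $n/2$. Filler sites with one point each bring the total to exactly $n$.

We apply Lemma 3.3 with $K=4$ if $\beta>0$, and with any desired $K=n^{O(1)}$, $K\ge1$, if $\beta=0$.

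**Lemma 3.4.** *If $\beta>0$, the optimal cost is at most $1+\mu^2$ when $\varphi$ is satisfiable, and greater than $1+4\mu^2$ otherwise. If $\beta=0$, it is at most $1$ when $\varphi$ is satisfiable, and greater than $K$ otherwise.*

*Proof.* Suppose first that $(u,v)$ encodes a satisfying assignment and obeys (2). Define an affine map by $f(x_l)=\Lambda u_le+\tau v_l$. We bound vertical distances to its graph, using Lemma 3.3(d). Each $\tau v_l$ has norm at most $\mu$, so the anchors on level $u_0$ are within distance $\mu+\kappa$.

Let a probe $C$ have reading $(h,j)$, and let $z$ be its site on level $h$. Up to an error of norm at most $\kappa$, the vector $f(x_z)-y_z$ equals $\tau v\lambda/|\lambda|$. The latter has norm at most $\mu$, and its component along $\hat w$ is $j\tau_C$. So all copies of the site are within distance $\mu+\kappa\le1$.

If $\beta>0$, take the point with sign $+$ from each pair $j'\le j$, and the point with sign $-$ from each pair $j'\ge j$. Since $|j-j'|\tau_C\le\mu$, these points are within distance $\sqrt{1+\mu^2}+\kappa\le1+\mu^2$. Whether or not $\beta=0$, the probe therefore supplies $Z+\omega_C(h,j)$ points, and the fixed probe supplies $r$ more. By Lemma 3.1 and (3), the total is at least $m$.

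Conversely, suppose that a flat $F$ has $m$ points within distance $1+4\mu^2$ if $\beta>0$, or within distance $K$ if $\beta=0$. Call the points within that distance *covered*. The site of every covered point is near $F$. If $F$ were near at most $k$ anchors, then by Lemma 3.3(a) and (4) it would cover at most
$$kH+(k+1)+(k+1)M(2Z+k)<m$$
points. So $F$ is near exactly $k+1$ anchors and no filler. By (3) it is near some probe site, and Lemma 3.3(b) applies.

We now define a *score* for each probe. If $\beta=0$ and its site on level $h$ is near, the score is $\omega_C(h,0)$. If $\beta>0$ and both points of pair $j$ at its site $z$ on level $h$ are covered, the score is $\omega_C(h,j)$. In all other cases the score is $0$.

This is well defined. Only one site of the probe can be near. If $\beta>0$, covered points have vertical distance at most $(1+\kappa)(1+4\mu^2)\le1+5\mu^2$. A fully covered pair $j$ therefore satisfies
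$$|\hat w\cdot(f(x_z)-y_z)-j\tau_C|\le5\mu^2,\tag{5}$$
and $\tau_C\ge\tau/\Gamma>10\mu^2$ makes $j$ unique.

Apart from the $r$ extra points, the number of covered points of a probe is at most $Z$ plus its score. By (3), the scores sum to at least $D\Omega+\theta$. The formula probes together score less than $\Omega$. Hence all $D$ axis probes score $\Omega$, and the formula probes score at least $\theta$ in total.

Lemma 3.3(c) now gives an integer vector $u$ such that every near probe site has level $h=\lambda\cdot u$. If $\beta=0$, put $v=0$. If $\beta>0$, let $U$ be the matrix with columns $f(x_l)-\Lambda u_le$. By (5) and Lemma 3.3(c), each fully covered pair $j$ satisfies
$$|w^{\mathsf T}U\lambda-\tau j|\le6\Gamma\mu^2.$$
Applied to the axis probes, this gives an integer matrix $v$ such that all entries of $U-\tau v$ have absolute value at most $12\Gamma\mu^2$. For any fully covered pair $j$, we then have
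$$\tau\,|w^{\mathsf T}v\lambda-j|\le6\Gamma\mu^2+12\Gamma^2\mu^2<\tau,$$
so $j=w^{\mathsf T}v\lambda$.

In both cases, each formula probe scores either $0$ or the value of $g_S$ on the assignment encoded by $(u,v)$. Since $g_S\ge0$, this assignment has $\sum_Sg_S\ge\theta$, so it satisfies $\varphi$. □

Finally, move each point by at most $\mu^2/2$ to its own vertex of a grid of spacing $n^{-O(1)}$. This changes the optimal cost by at most $\mu^2/2$. After scaling, the points are distinct and have integer coordinates with $O(\log n)$ bits. The whole construction is deterministic and takes $n^{1+o(1)}$ time.

**Theorem 3.5.** *Fix $1\le k<d$, a rational $\alpha\in(0,1]$, and $\eta>0$. Consider flat fitting with $m=\lfloor n^\alpha/2\rfloor$, for distinct points with integer coordinates of $O(\log n)$ bits. Suppose that one of the following is possible.*

*(i) The optimal cost can be computed in $O(n^{k+1-\eta}m^{(k+1)(d-k-1)})$ time.*

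*(ii) For some rational $\beta\in(0,\alpha]$ and $\varepsilon=n^{-2\beta}$, it can be approximated within a factor $1+\varepsilon$ in $O(n^{k+1-\eta}/(m\,\varepsilon^{(D-k)/2}))$ time.*

*(iii) We have $(k,\alpha)\ne(1,1)$, and for some constant $\chi>0$ it can be approximated within a factor $n^\chi$ in $O(n^{k+1-\eta}/m)$ time.*

*Then, for some $\gamma>0$, satisfiability of CNF formulas with $N$ variables and at most $2^{N^{1/5}}$ clauses of arbitrary width can be decided in $O(2^{(1-\gamma)N})$ time. In particular, the CNF hypothesis fails. A randomized fitting algorithm gives a randomized satisfiability algorithm.*

*Proof.* For (ii), the two cases of Lemma 3.4 have costs at most $1+\frac32\mu^2$ and greater than $1+\frac72\mu^2$ after the points are moved. The ratio exceeds $1+\mu^2\ge1+\varepsilon$, so the approximation distinguishes them. Statement (i) reduces to (ii) with $\beta=\alpha$. For (iii), take $\beta=0$ and $K=2n^\chi+1$. The costs are then at most $2$ and greater than $2n^\chi$.

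In every case $E>1$, and the assumed algorithm takes $O(n^{E-\eta})$ time. Since $n=2^{N/E+o(N)}$, the total time $n^{1+o(1)}+O(n^{E-\eta})$ is $O(2^{(1-\gamma)N})$ for some $\gamma>0$. □

## 4 Conclusions and Open Problems

Under the CNF hypothesis, for $1\le k<d$ and $m=\lfloor n^\alpha/2\rfloor$ with rational $\alpha\in(0,1]$, the exponent of exact flat fitting is $k+1+\alpha(k+1)(d-k-1)$. The exponent of approximation within a large constant factor is $k+1-\alpha$, where we allow randomization in both the algorithm and the hypothesis and leave aside the linear case $k=\alpha=1$. The ratio between the two running times is $m^{D-k}$, up to subpolynomial factors.

Three questions remain. The first is the optimal dependence on $\varepsilon$. The square root in Theorem 3.5(ii) comes from the curvature of the neighborhood of a flat, and we do not know whether an algorithm can exploit it. The second concerns constant $m$. Our algorithm then takes $\tilde O(n^{k+1})$ time, but our reduction needs $m$ to grow. The third concerns $o(n)$ outliers. Theorem 2.6 still applies there, but we do not expect it to be optimal.
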